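\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathscr{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\nPAC}{n_{\mathrm{PAC}}}
\newcommand{\nAg}{n_{\mathrm{Ag}}}
\newcommand{\nDE}{n_{\mathrm{DE}}}
\newcommand{\nUE}{n_{\mathrm{UE}}}

\title{Over Convex Families, Proper PAC-Learners\\ Do Learn the Marginal Distribution}
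\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distribution-free model, a sample large enough to agnostically learn a class $H$ over a domain $X$ is, up to a constant factor, large enough to estimate the error of every hypothesis and the mass of every disagreement region. Hopkins, Kane, Lovett, and Mahajan showed that learning no longer implies estimation when the marginal is restricted to a known family $\PP$. They asked for natural assumptions on $\PP$ that restore the implication.

We show that convexity is such an assumption.
\begin{enumerate}
\item Over any convex family, a proper agnostic learner yields a density estimator and a uniform estimator with nearly the same sample complexity. The losses in sample size and accuracy are polynomial in $\log\log|X|$ and $\log(1/\varepsilon)$. A realizable learner suffices at the price of a further factor $1/\varepsilon^2$. On infinite domains, the Shannon capacity of $\PP$ replaces $\log|X|$.
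\item Each qualification is needed. Without convexity, the overhead can be $|X|^{1/4}$. For improper learners over convex families, its worst case is $(\log|X|)^{1-o(1)}$. Even for proper learners over convex families, no bound independent of the domain exists.
\end{enumerate}
Thus the equivalence of learning and estimation in the Fundamental Theorem extends quantitatively to all convex families of finite capacity, including those where uniform convergence fails.
\end{abstract}

\section{Introduction}

The PAC model \citep{vc74,valiant} asks a learner to approximate an unknown classifier from a class $H$ under an unknown marginal distribution $D$. When $D$ is arbitrary, the Fundamental Theorem of PAC Learning \citep{vc74,behw} identifies this task with two that look much harder. One is \emph{uniform estimation}, which asks for the errors of all hypotheses at once. The other is \emph{density estimation}, which asks for a distribution $D'$, computed from unlabeled data, that is close to $D$ in the distance
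\[
TV_{H\Delta H}(D,D')=\sup_{h,h'\in H}\,|D(h\Delta h')-D'(h\Delta h')|.
\]
In this sense, whoever can learn the labels can also learn the marginal.

Many learning guarantees assume something about $D$. In the \emph{distribution-family model} of \citet{bi}, the marginal is promised to lie in a known family $\PP$. Little of the classical picture survives this promise. Uniform convergence is not necessary for learning, and bounded metric entropy is not sufficient \citep{dkrz}. \citet{hklm25} showed that the link to estimation breaks as well: some learnable classes have neither a density estimator nor a uniform estimator. They left open whether the link returns under reasonable conditions on the family.
\begin{center}
\emph{Which natural families $\PP$ force a learner to learn the marginal?}
\end{center}

We answer this question for \emph{convex} families, those closed under finite mixtures. Convexity is common to the two settings that were already understood, a single distribution and all distributions. It also holds for any family defined by constraints on the support, by an upper bound on the density, by bounds on raw moments or tails, or by a total variation, Wasserstein, or relative entropy ball. It fails for families such as the product distributions.

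Recall that a learner is \emph{proper} if its output lies in $H$. Write $\nPAC$ and $\nAg$ for the sample complexities of proper realizable and proper agnostic learning, and $\nDE$ and $\nUE$ for those of density and uniform estimation.

\begin{theorem}[The Fundamental Theorem for Convex Families (Informal Theorem~\ref{thm:main})]\label{intro:main}
Let $\PP$ be a convex family on a finite domain $X$, and let $H$ be any class. For some $k=O(\log\log|X|+\log(1/\varepsilon))$ and $\gamma=\Omega(\varepsilon/k^3)$,
\[
\nDE(\varepsilon),\ \nUE(\varepsilon)\ \le\ O(k^2)\cdot\min\left\{\nAg(\gamma)+\frac1{\gamma^2},\ \frac{\nPAC(\gamma)+1}{\gamma^2}\right\}.
\]
The same holds on any domain, with the capacity of $\PP$ in place of $\log|X|$.
\end{theorem}

A uniform estimator immediately gives a proper agnostic learner. So these two problems have the same sample complexity, up to the factors involving $k$ and the cost of estimating a single probability. When examples are $s$-bit strings, those factors are polylogarithmic in $s/\varepsilon$, whatever the size or VC dimension of $H$.

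The natural reductions lose exponentially more. A union bound over the learner's possible outputs costs a factor of order $\log|X|/\varepsilon^2$, and multiplicative weights with the learner as a distinguisher takes that many rounds. If the learner may be improper, the loss is real.

\begin{proposition}[Properness Is Needed (Informal Propositions~\ref{prop:occam} and~\ref{prop:improper})]
At constant accuracy over a convex family, density estimation costs at most $O(\log|X|)$ times as many samples as deterministic improper learning. It can cost $\Omega(\log|X|/\log\log|X|)$ times as many.
\end{proposition}

Without convexity, the gap is exponentially larger again.

\begin{proposition}[Convexity Is Needed (Informal Proposition~\ref{prop:nonconvex})]
Over a non-convex family, a class can be properly learnable from one example while density estimation requires $|X|^{1/4}$.
\end{proposition}

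The classical theorem does not depend on the domain at all, so one might expect the dependence in Theorem~\ref{intro:main} to be removable. It is not.

\begin{theorem}[No Domain-Free Equivalence (Informal Theorem~\ref{thm:domain})]
There are convex families over which proper learning to a fixed, arbitrarily small accuracy takes $O(1)$ samples, while density estimation takes $\Omega(\log\log\log|X|)$. On a countable domain, there is a convex family with a properly learnable class that has no density estimator.
\end{theorem}

These results separate three regimes. The worst-case price of learning the marginal, given that one can learn the labels, is polynomial in $|X|$ in general and logarithmic under convexity. If the learner is also proper, the price is unbounded but at most polynomial in $\log\log|X|$. We do not determine the exact growth in this last regime, nor whether the loss in accuracy can be made constant. Our estimator comes from a minimax argument, and finding an efficient reduction is also open.

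\section{Background and Related Work}

\subsection{PAC Learning and Capacity}

Let $H$ be a nonempty class of measurable functions $X\to\{0,1\}$, and let $\PP$ be a nonempty family of distributions on $X$. Write $\PP^+$ for the set of all distributions on $X\times\{0,1\}$ with marginal in $\PP$. Write $D\times h$ for the law of $(x,h(x))$ when $x\sim D$, and $D\times\Unif$ for the law of $x\sim D$ with an independent uniform label. The error of $h$ on $Q\in\PP^+$ is $\err_Q(h)=\Pr_Q[h(x)\ne y]$, and its \emph{excess error} is $\err_Q(h)-\inf_{g\in H}\err_Q(g)$. Algorithms may be randomized, and their success events are assumed measurable. Logarithms are natural unless marked otherwise.

\begin{definition}[Proper Learning]
$\nAg(\varepsilon)$ is the least $n$ such that some algorithm, given $n$ samples from any $Q\in\PP^+$, outputs a member of $H$ that has excess error at most $\varepsilon$ with probability at least $3/4$. The quantity $\nPAC(\varepsilon)$ is defined in the same way, with $Q$ restricted to the distributions $D\times h$ for $D\in\PP$ and $h\in H$.
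\end{definition}

The domain enters our upper bound only through the following parameter.

\begin{definition}[Capacity]
The capacity of $\PP$ is $\inf_\mu\sup_{D\in\PP}\KL(D\|\mu)$, where $\mu$ ranges over all distributions on $X$. We write $B$ for one plus the capacity.
\end{definition}

If $X$ is finite, then $B\le1+\log|X|$. If every member of $\PP$ has density at most $1/\sigma$ with respect to a fixed distribution, then $B\le1+\log(1/\sigma)$.

\subsection{Density Estimation and Uniform Estimation}\label{sec:estimation}

\begin{definition}[Estimation]
$\nDE(\varepsilon)$ is the least number of samples from an unknown $D\in\PP$ that suffices to output, with probability at least $3/4$, a distribution $D'$ with $TV_{H\Delta H}(D,D')\le\varepsilon$. Likewise, $\nUE(\varepsilon)$ is the least number of samples from an unknown $Q\in\PP^+$ that suffices to output, with probability at least $3/4$, an estimate of $\err_Q(h)$ that is within $\varepsilon$ for all $h\in H$ simultaneously.
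\end{definition}

Our uniform estimators must handle arbitrary labels, which is more than \citet{hklm25} require. The constant $3/4$ is immaterial. Among $O(\log(1/\delta))$ independent estimates, one that is $2\varepsilon$-close to a majority of them has error at most $3\varepsilon$ with probability $1-\delta$.

We treat both problems at once, as a family $\cQ$ together with a class $\cF$ of \emph{tests}:
\begin{align*}
\text{density estimation:}&\quad \cQ=\PP, &&\cF=\{x\mapsto h(x)\oplus h'(x)\oplus b\},\\
\text{uniform estimation:}&\quad \cQ=\PP^+, &&\cF=\{(x,y)\mapsto h(x)\oplus y\oplus b\}.
\end{align*}
Here $h,h'\in H$ and $b\in\{0,1\}$. Write $Qf$ for the mean of $f$ under $Q$. In both cases $\cF$ is closed under $f\mapsto1-f$, and it suffices to estimate $Q\in\cQ$ in the seminorm
\[
\|Q-Q'\|=\sup_{f\in\cF}\,(Q-Q')f.
\]
If $B<\infty$, there is in both cases a distribution $\mu_0$ with $\KL(Q\|\mu_0)\le B$ for all $Q\in\cQ$. For $\PP^+$, give $\mu_0$ uniform labels, which adds at most $\log2<1$ to the divergence.

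We write $\Ent$ for Shannon entropy and $I$ for mutual information. Besides the chain rule and data processing, we use three standard facts \citep{pw}.
\begin{enumerate}
\item \emph{Pinsker:} $2\big((P-P')f\big)^2\le\KL(P\|P')$ for every $f$ with values in $[0,1]$.
\item \emph{Donsker--Varadhan:} $Pf\le\KL(P\|P')+\log P'e^{f}$ for every bounded $f$.
\item \emph{Quantization:} if $V$ and $S$ take finitely many values, then $I(V;z\mid S)$ is the supremum of $I(V;\xi(z)\mid S)$ over measurable functions $\xi$ with finite range.
\end{enumerate}

A \emph{prior} is a finitely supported distribution on $\cQ$. Given a prior, $Q$ denotes a draw from it and $\bar Q=\E Q$ its mean. Samples are drawn independently from $Q$, and $z$ always denotes a fresh one. A \emph{summary} of some samples is a measurable function of them with finite range. If $V$ is a function of $Q$ and a summary, then $Q_V=\E[Q\mid V]$ is the conditional law of $z$ given $V$. When $\PP$ is convex, $Q_V$ lies in $\cQ$, and
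\begin{equation}\label{eq:info}
I(V;z)=\E\,\KL(Q_V\|\bar Q)\le\E\,\KL(Q_V\|\mu_0)\le B.
\end{equation}

\subsection{Further Related Work}

\noindent\textbf{Distribution Families.} \citet{kv} showed that bounded metric entropy suffices for learning over totally bounded families and families with an interior point. \citet{lb} ruled out characterizations by a scale-insensitive dimension. Non-empirical uniform estimators go back to \citet{bk}. The closest work to ours is that of \citet{hklm25}, who prove that estimation implies learning under bounded metric entropy and that the converse fails in general. Our main theorem supplies the converse for convex families.

\medskip\noindent\textbf{Learners as Distinguishers.} Labeling two distributions by their source turns a learner into a distinguisher. This device is standard in domain adaptation \citep{bbckpv}, and \citet{bdf} use it to turn testable learners into identity testers. Iterating a distinguisher gives weak regularity lemmas \citep{fk,ttv} and synthetic data generators \citep{blm}. For a fixed marginal, \citet{hpr} prove a duality of metric entropies that relates estimation to the complexity of the distinguishers. Our regularity lemma follows the usual refinement scheme. Its additional feature is that the entropy of the partition is at most proportional to the information one sample carries about it.

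\medskip\noindent\textbf{Information-Theoretic Tools.} We run the learner on reference data to obtain a random cover, as in the non-uniform covers of \citet{hklm24} and the fractional covers of \citet{cfhqrx}. Encoding the first successful run is the rejection sampling idea of \citet{hjmr}. We use the chain rule along a sequence of posteriors as \citet{yb} and \citet{rvr} do. Convexity has long been used to match lower bounds in minimax estimation \citep{dl,sn}. Our potential function is the dual objective of regularized maximum entropy estimation \citep{dps}.

\medskip\noindent\textbf{Constructions.} The separation for improper learners is built on the key distribution scheme of \citet{blom}. The strings in Theorem~\ref{thm:domain} form a pseudo-cube in the sense of \citet{bcdmy}, and our inductive gluing is in the spirit of the complexes of \citet{js} used there.

\section{Results and Proof Overview}

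Section~\ref{sec:proper} presents the main theorem. Section~\ref{sec:improper} treats improper learners, and Section~\ref{sec:limits} treats the roles of convexity and of the domain. Complete proofs follow in Sections~\ref{app:proper}--\ref{app:limits}.

\subsection{Proper Learning vs.\ Density Estimation}\label{sec:proper}

\begin{theorem}\label{thm:main}
Let $\PP$ be convex with $B<\infty$. Let $\gamma\in(0,1)$, let $k\ge\log_2(B/\gamma^2)$ be an integer, and set
\[
n^\star=\min\big\{\nAg(\gamma)+\gamma^{-2},\ (\nPAC(\gamma)+1)\gamma^{-2}\big\}.
\]
Then $\nDE(540k^3\gamma)$ and $\nUE(540k^3\gamma)$ are both at most $54k^2n^\star$.
\end{theorem}

For a target accuracy $\varepsilon\le1/2$, take $k=\lceil C\log(B/\varepsilon)\rceil$ and $\gamma=\varepsilon/(540k^3)$, with $C$ a large absolute constant. This gives Theorem~\ref{intro:main}.

In the other direction, $\nPAC(\varepsilon)\le\nAg(\varepsilon)\le\nUE(\varepsilon/3)$, since one can output a hypothesis that nearly minimizes the estimated error. The same rule learns every nonempty subclass of $H$. In particular, learning and estimation have the same rates.

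\begin{corollary}
Let $\PP$ be convex with finite capacity, and let $p\ge2$. Then $\nAg(\varepsilon)=\tilde O(\varepsilon^{-p})$ if and only if $\nUE(\varepsilon)=\tilde O(\varepsilon^{-p})$. In that case $\tilde O(\varepsilon^{-p})$ samples also suffice for density estimation, and for proper agnostic learning of every nonempty subclass of $H$.
\end{corollary}

We now outline the proof of Theorem~\ref{thm:main}. Assume $n^\star<\infty$, and put
\[
\eta=9k\gamma,\qquad d=27n^\star.
\]
By the minimax theorem, it is enough to estimate $Q$ when it is drawn from a known prior. The learner is used only to show that $Q$ has an approximate description of which \emph{one} sample reveals a $1/d$ fraction.

\begin{proposition}[Regularity]\label{prop:regularity}
For every prior there is a function $V$ of $Q$ such that
\[
\Ent(V)\le d\cdot I(V;z)\qquad\text{and}\qquad \E\big[\|Q-Q_V\|\ \big|\ V=v\big]\le\eta\ \text{ for every value }v.
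\]
\end{proposition}

\begin{proof}[Sketch]
If $Q$ is far from its mean, some test $G$ depending on $Q$ distinguishes the two. The learner lets us replace $G$ by an almost equally good test $G'$ of entropy about $n^\star I(G;z)$. We need the entropy of $G'$ to be bounded by its own information $I(G';z)$, which may be much smaller. Because the learner is proper, $G'$ is again a test and we can repeat. The information starts below $B$ and stays above $\gamma^2$, so within $k$ steps it fails to halve. At that step we have the test we want. We split the prior according to its value and recurse, and the chain rule adds up the costs.
\end{proof}

We next trade the description for samples. Within $2d$ samples, the information that a fresh sample carries about $V$ must halve. We then replace $V$ by a shorter description and continue. This need not keep the description close to $Q$, since the distance could double in each round. What it does preserve is the average of any fixed convex function.

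\begin{proposition}\label{prop:convex}
Let $\Phi:\cQ\to\mathbb R$ be convex, with $|\Phi(Q)-\Phi(Q')|\le\|Q-Q'\|$. For every prior there is a summary $S$ of at most $2dk$ samples such that
\[
\E\,\Phi(Q_S)\ge\E\,\Phi(Q)-(k+1)\eta.
\]
\end{proposition}

Finally, we apply Proposition~\ref{prop:convex} to a smoothed distance between $Q$ and our current estimate. Each application lets us halve the amount of smoothing at an additive cost of $O(k\eta)$. After $k$ applications almost no smoothing remains, and the estimate is accurate.

\subsection{Improper Learning vs.\ Density Estimation}\label{sec:improper}

Convexity alone already gives a weaker reduction. The learner must succeed under the midpoint of any two marginals, so its possible outputs must tell them apart.

\begin{proposition}\label{prop:occam}
Let $X$ be finite and $\PP$ convex. Suppose that a deterministic, possibly improper, realizable learner achieves accuracy $\varepsilon$ with $n$ samples. Then $\nDE(6\varepsilon)=O\big((n\log(2|X|)+1)/\varepsilon^2\big)$.
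\end{proposition}

The dependence on $X$ is nearly tight.

\begin{proposition}\label{prop:improper}
For every prime power $q\ge3$ there is a class $(\PP,X,H)$, with $\PP$ convex and $\log|X|=2q\log q$, such that:
\begin{enumerate}
\item for every $\varepsilon\in[15/\sqrt q,1]$, a deterministic improper realizable learner achieves accuracy $\varepsilon$ with $\lceil8/\varepsilon\rceil$ samples;
\item $\nDE(1/4)\ge q$.
\end{enumerate}
\end{proposition}

The examples are pairs $(u,Au)$ for a hidden symmetric matrix $A$. Symmetry lets one check whether two examples come from the same matrix, which is enough for prediction. Recovering the matrix takes many examples.

\subsection{Convexity and the Size of the Domain}\label{sec:limits}

The following is a quantitative variant of the separation of \citet{hklm25}. As in their example, every hypothesis is almost constant under every marginal.

\begin{proposition}\label{prop:nonconvex}
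For every prime power $q\ge16$ there is a class $(\PP,X,H)$ with $|X|=q^2$ such that $\nPAC(1/\sqrt q)\le1$ and $\nDE(1/4)\ge\sqrt q$.
\end{proposition}

Over a convex family this device is unavailable. A proper learner must be able to name a hypothesis separating any two marginals that $H$ distinguishes. Our last result shows that it can sometimes do so without identifying either one.

\begin{theorem}\label{thm:domain}
For every $\rho\in(0,1/160]$ there are classes $(\PP,X,H)$, with $\PP$ convex and $X$ finite and arbitrarily large, such that
\[
\nPAC(\varepsilon)=O\left(\frac{\log(1/\varepsilon)}{\varepsilon}\right)\ \text{ for all }\varepsilon\in[80\rho,1/2],
\qquad
\nDE(1/4)=\Omega\left(\frac{\log\log\log|X|}{\log(1/\rho)}\right).
\]
The implied constants are absolute. Moreover, there is a class with $X$ countable and $\PP$ convex such that $\nPAC(\varepsilon)<\infty$ for all $\varepsilon>0$ and $\nDE(1/4)=\infty$.
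\end{theorem}

Here an example is a long string with random erasures, and hypotheses test for prefixes. We choose the strings so that an erased symbol can never be inferred from the rest of its own string. Yet any two strings reveal their whole common prefix at the position where they first differ.

\section{Detailed Proofs of Section~\ref{sec:proper}}\label{app:proper}

Fix $\gamma$, $k$ and $n^\star<\infty$ as in Theorem~\ref{thm:main}, and let $(\cQ,\cF)$ be either pair from Section~\ref{sec:estimation}. Recall that $\eta=9k\gamma$ and $d=27n^\star$. Note that $k\ge1$, that $B/2^k\le\gamma^2$, and that $n^\star\gamma^2\ge1$. In the first two lemmas, $U$ is a random variable with finitely many values $u$, each of positive probability.

\subsection{From Learning to Regularity}

We first show that if a collection of instances is close to one reference distribution, then the instances have solutions of low entropy.

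\begin{lemma}\label{lem:cover}
Let $P_u\in\PP^+$ for each $u$. Let $\mu=D\times\Unif$ for some distribution $D$ on $X$, and suppose that $\E\,\KL(P_U\|\mu)\le\kappa<\infty$. Then there are $h_u\in H$ such that $h_u$ has excess error at most $2\gamma$ on $P_u$, and $\Ent(h_U)\le4n^\star(\kappa+\gamma^2)$.
\end{lemma}

\begin{proof}
Call a hypothesis \emph{good for $u$} if it has excess error at most $2\gamma$ on $P_u$. Suppose first that $n^\star=n+\gamma^{-2}$ with $n=\nAg(\gamma)$. Let $p_u$ be the probability that the learner outputs a hypothesis good for $u$ when it is run on $n$ samples from $\mu$. On samples from $P_u$, this event has probability at least $1/2$. Data processing gives
\[
n\,\KL(P_u\|\mu)\ge\tfrac12\log(1/p_u)-\log2 .
\]
Hence $\E\log(1/p_U)\le2n\kappa+\log4$.

Run the learner repeatedly on independent samples from $\mu$, and let $J_u$ be the index of the first run whose output is good for $u$. This index has mean $1/p_u$, so $\E\log J_u\le\log(1/p_u)$. We may therefore fix the outputs of all runs so that $\E\log J_U\le2n\kappa+\log4$, with the expectation now over $U$ alone. Let $h_u$ be the output of run $J_u$. Comparing the law of $J_U$ with the distribution $j\mapsto6/(\pi j)^2$ gives
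\[
\Ent(h_U)\le\Ent(J_U)\le2\,\E\log J_U+\log(\pi^2/6)\le4n\kappa+4\le4n^\star(\kappa+\gamma^2).
\]

Now suppose that $n^\star=(n+1)\gamma^{-2}$ with $n=\nPAC(\gamma)$. Let $D_u$ be the marginal of $P_u$, and choose $g_u\in H$ with excess error at most $\gamma$ on $P_u$. Any hypothesis with error at most $\gamma$ on $D_u\times g_u$ is good for $u$. Also,
\[
\KL(D_u\times g_u\|\mu)=\KL(D_u\|D)+\log2\le\KL(P_u\|\mu)+1.
\]
The argument above, applied to the realizable learner and the instances $D_u\times g_u$, gives entropy at most $4n(\kappa+1)+4\le4n^\star(\kappa+\gamma^2)$.
\end{proof}

Next we apply the lemma to the task of distinguishing each distribution from the average.

\begin{lemma}\label{lem:tests}
Let $Q_u\in\cQ$ and $f_u\in\cF$ for each $u$. Put $\bar Q=\E Q_U$ and $\kappa=\E\,\KL(Q_U\|\bar Q)$. Then there are $g_u\in\cF$ such that
\[
(Q_u-\bar Q)g_u\ge(Q_u-\bar Q)f_u-8\gamma\ \text{ for all }u,
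\qquad
\Ent(g_U)\le9n^\star(\kappa+\gamma^2).
\]
\end{lemma}

\begin{proof}
For a sample point $z$, let $x$ denote its component in $X$, and let $\bar D$ be the law of $x$ under $\bar Q$. Suppose we are given a Boolean function $\phi_u(z)$ for each $u$. Define a labeled distribution $P_u$ by tossing a fair coin:
\begin{itemize}
\item on heads, draw $z\sim Q_u$ and output $(x,1-\phi_u(z))$;
\item on tails, draw $z\sim\bar Q$ and output $(x,\phi_u(z))$.
\end{itemize}
Since $\PP$ is convex, $P_u\in\PP^+$. For every $h\in H$,
\[
\err_{P_u}(h)=\tfrac12-\tfrac12(Q_u-\bar Q)(h\oplus\phi_u).
\]
If $Q_u$ is replaced by $\bar Q$ in this procedure, the output has law $\bar D\times\Unif$, whatever $\phi_u$ is. By data processing, $\KL(P_u\|\bar D\times\Unif)\le\KL(Q_u\|\bar Q)$. So Lemma~\ref{lem:cover} gives hypotheses $\hat h_u\in H$ with
\begin{equation}\label{eq:replace}
(Q_u-\bar Q)(\hat h_u\oplus\phi_u)\ge\sup_{h\in H}\,(Q_u-\bar Q)(h\oplus\phi_u)-4\gamma,
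\qquad
\Ent(\hat h_U)\le4n^\star(\kappa+\gamma^2).
\end{equation}

For uniform estimation, write $f_u=h_u\oplus y\oplus b_u$. Apply \eqref{eq:replace} with $\phi_u=y\oplus b_u$, and set $g_u=\hat h_u\oplus y\oplus b_u$.

For density estimation, write $f_u=h_u\oplus h'_u\oplus b_u$. Apply \eqref{eq:replace} with $\phi_u=h'_u\oplus b_u$ to obtain $\hat h_u$, and again with $\phi_u=\hat h_u\oplus b_u$ to obtain $\hat h'_u$. Set $g_u=\hat h_u\oplus\hat h'_u\oplus b_u$.

In both cases $g_u\in\cF$, and the loss is at most $8\gamma$. The test $g_U$ is determined by the bit $b_U$ and at most two of the new hypotheses. Its entropy is therefore at most $\log2+8n^\star(\kappa+\gamma^2)\le9n^\star(\kappa+\gamma^2)$.
\end{proof}

Lemma~\ref{lem:tests} returns members of $\cF$, so it can be applied to its own output. This is where we use properness.

\begin{lemma}\label{lem:cheap}
For every prior with $\E\|Q-\bar Q\|>\eta$, there is a non-constant function $G$ of $Q$ with $\Ent(G)\le d\cdot I(G;z)$.
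\end{lemma}

\begin{proof}
For a function $G$ of $Q$ with values in $\cF$, define its \emph{advantage} to be
\[
a(G)=\E\big[(Q-\bar Q)G\big]=\E\big[(Q_G-\bar Q)G\big].
\]
By assumption there is such a function $G_0$ with $a(G_0)>9k\gamma$. Given $G_j$, apply Lemma~\ref{lem:tests} with $U=G_j$, $Q_u=\E[Q\mid G_j=u]$ and $f_u=u$, and set $G_{j+1}=g_{G_j}$. Write $I_j=I(G_j;z)$. By \eqref{eq:info}, the parameter $\kappa$ of that lemma equals $I_j$. Since $G_{j+1}$ is a function of $G_j$,
\[
a(G_{j+1})=\E\big[(Q_{G_j}-\bar Q)G_{j+1}\big]\ge a(G_j)-8\gamma,
\qquad
\Ent(G_{j+1})\le9n^\star(I_j+\gamma^2).
\]
Thus $a(G_j)\ge\gamma$ for all $j\le k$. The inequalities of Pinsker and Jensen then give $I_j\ge2a(G_j)^2\ge2\gamma^2$.

On the other hand, $I_0\le B\le2^k\gamma^2$. So there must be some $j<k$ with $I_{j+1}\ge I_j/2$. For this $j$,
\[
\Ent(G_{j+1})\le9n^\star(2I_{j+1}+I_{j+1})=d\cdot I_{j+1}.
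\]
Finally, $G_{j+1}$ is non-constant because $I_{j+1}>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regularity}]
View $V$ as a partition of the support of the prior. We start from the trivial partition and maintain the inequality $\Ent(V)\le d\cdot I(V;z)$.

Suppose that some cell $v$ has $\E[\|Q-Q_V\|\mid V=v]>\eta$. Apply Lemma~\ref{lem:cheap} to the prior conditioned on this cell, and split the cell according to the value of $G$. By the chain rule, the new partition $V'$ satisfies
\begin{align*}
\Ent(V')&=\Ent(V)+\Pr[V=v]\,\Ent(G\mid V=v),\\
I(V';z)&=I(V;z)+\Pr[V=v]\,I(G;z\mid V=v).
\end{align*}
Hence the inequality is preserved. Each step strictly refines a partition of a finite set, so the process stops, and it stops at the required $V$.
\end{proof}

We record one consequence for the minimax argument.

\begin{lemma}\label{lem:net}
There is a finite set $\mathcal N\subseteq\cQ$ such that every member of $\cQ$ is within $4\eta$ of a member of $\mathcal N$.
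\end{lemma}

\begin{proof}
Take $M$ members of $\cQ$ at pairwise distances greater than $4\eta$, and apply Proposition~\ref{prop:regularity} to the uniform prior on them. At most one member of a cell is within $2\eta$ of the cell's mean. A cell with two or more members would therefore have average distance greater than $\eta$ from its mean. So all cells are singletons, and $\log M=\Ent(V)\le dB$ by \eqref{eq:info}. A separated set of maximum size is the required $\mathcal N$.
\end{proof}

\subsection{From Regularity to Estimation}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
For $j=0,\dots,k$ we construct a summary $S_j$ of at most $2dj$ samples, and a function $V_j$ of $(Q,S_j)$, such that
\begin{equation}\label{eq:invariant}
I(V_j;z\mid S_j)\le B/2^j,
\qquad
\E\,\Phi(Q_{S_j,V_j})\ge\E\,\Phi(Q)-j\eta .
\end{equation}
For $j=0$, let $S_0$ be constant and $V_0=Q$. Suppose that \eqref{eq:invariant} holds for some $j<k$.

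\emph{Shortening the description.} For each value $s$ of $S_j$, the conditional law of $Q_{S_j,V_j}$ given $S_j=s$ is a prior, because $\cQ$ is convex. Apply Proposition~\ref{prop:regularity} to each of these priors. This defines a function $V_{j+1}$ of $(S_j,V_j)$. By the tower property, the cell means are $Q_{S_j,V_{j+1}}$. Also, the joint law of $(S_j,V_{j+1},z)$ is the same whether $z$ is drawn from $Q$ or from $Q_{S_j,V_j}$. Averaging over $s$ gives
\[
\E\|Q_{S_j,V_j}-Q_{S_j,V_{j+1}}\|\le\eta,
\qquad
\Ent(V_{j+1}\mid S_j)\le d\cdot I(V_{j+1};z\mid S_j)\le dB/2^j,
\]
where the last step uses data processing and \eqref{eq:invariant}.

\emph{Drawing samples.} Start from $S=S_j$. As long as $I(V_{j+1};z\mid S)>B/2^{j+1}$, choose a function $\xi$ with finite range such that $I(V_{j+1};\xi(z)\mid S)>B/2^{j+1}$. Append to $S$ the value of $\xi$ on the next sample. Each such step lowers $\Ent(V_{j+1}\mid S)$ by more than $B/2^{j+1}$, so there are at most $2d$ steps. Let $S_{j+1}$ be the final summary.

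The first half of \eqref{eq:invariant} now holds for $j+1$. Since $S_{j+1}$ determines $S_j$, Jensen's inequality and the Lipschitz property give the second half:
\[
\E\,\Phi(Q_{S_{j+1},V_{j+1}})\ge\E\,\Phi(Q_{S_j,V_{j+1}})\ge\E\,\Phi(Q_{S_j,V_j})-\eta .
\]

At the end, $\E\,\KL(Q_{S_k,V_k}\|Q_{S_k})=I(V_k;z\mid S_k)\le\gamma^2$. By Pinsker's inequality, $\E\|Q_{S_k,V_k}-Q_{S_k}\|\le\gamma\le\eta$. Hence $S=S_k$ has the required property.
\end{proof}

We now choose the functions $\Phi$. Let $\cF_0\subseteq\cF$ be finite, nonempty, and closed under $f\mapsto1-f$. Let $K$ be its convex hull, and write $\|Q-Q'\|_0=\max_{f\in K}(Q-Q')f$. For a distribution $\mu$, a number $\beta>0$ and $f\in K$, define
\[
\psi(f)=\frac1\beta\log\mu e^{\beta f},
\qquad
\frac{d\mu_f}{d\mu}=e^{\beta(f-\psi(f))},
\qquad
\Phi_{\mu,\beta}(Q)=\max_{f\in K}\big(Qf-\psi(f)\big).
\]
The function $\Phi_{\mu,\beta}$ is a maximum of affine functions, each $1$-Lipschitz for $\|\cdot\|$. So Proposition~\ref{prop:convex} applies to it. The next lemma says that it is a smoothed distance to $\mu$, and that an approximate maximizer lets us halve the smoothing parameter $\beta$.

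\begin{lemma}\label{lem:maxent}
For every distribution $Q$, the following hold.
\begin{enumerate}
\item[(a)] $\Phi_{\mu,\beta}(Q)\le\|Q-\nu\|_0+\KL(\nu\|\mu)/\beta$ for every distribution $\nu$.
\item[(b)] $\|Q-\mu\|_0\le\Phi_{\mu,\beta}(Q)+\beta/8$.
\item[(c)] If $f\in K$ and $r=\Phi_{\mu,\beta}(Q)-(Qf-\psi(f))$, then $\Phi_{\mu_f,\beta/2}(Q)\le\Phi_{\mu,\beta}(Q)+2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $Qf-\psi(f)=(Q-\nu)f+(\nu f-\psi(f))$, and bound the second term by the Donsker--Varadhan inequality. For (b), Hoeffding's lemma gives $\psi(f)\le\mu f+\beta/8$.

For (c), let $f^*$ attain the maximum that defines $\Phi_{\mu,\beta}(Q)$, and put $\nu=\mu_{f^*}$. The derivative of $\psi$ at $f^*$ in a direction $g$ is $\nu g$. So optimality of $f^*$ gives
\begin{equation}\label{eq:foc}
(Q-\nu)(g-f^*)\le0\qquad\text{for all }g\in K.
\end{equation}
In particular, $\|Q-\nu\|_0=(Q-\nu)f^*$. Since $\nu f^*-\psi(f^*)=\KL(\nu\|\mu)/\beta\ge0$, it follows that
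\[
\|Q-\nu\|_0\le Qf^*-\psi(f^*)=\Phi_{\mu,\beta}(Q).
\]
Next, using \eqref{eq:foc} with $g=f$,
\[
\frac1\beta\KL(\nu\|\mu_f)=\nu(f^*-f)-\psi(f^*)+\psi(f)\le Q(f^*-f)-\psi(f^*)+\psi(f)=r .
\]
Now apply (a) to the pair $(\mu_f,\beta/2)$ with this $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{A fixed prior.} Since the prior has finite support, we can choose $\cF_0$ so that $\|Q-Q'\|\le\|Q-Q'\|_0+\eta$ for all $Q,Q'$ in the support. Let $\beta_j=B/(2^j\gamma)$. Starting from the distribution $\mu_0$ of Section~\ref{sec:estimation}, we compute estimates $\mu_1,\dots,\mu_k$. Write $\Phi_j=\Phi_{\mu_j,\beta_j}$. Lemma~\ref{lem:maxent}(a) with $\nu=Q$ gives $\Phi_0(Q)\le\gamma$.

In round $j=0,\dots,k-1$, condition on the summaries from all earlier rounds. This fixes $\mu_j$, and the conditional law of $Q$ is again a prior. Apply Proposition~\ref{prop:convex} to this prior and to $\Phi_j$, using a new block of $\lfloor2dk\rfloor$ samples, and let $S$ be the resulting summary. With $\psi$ defined by $(\mu_j,\beta_j)$, let $f\in K$ maximize $Q_Sf-\psi(f)$, and set $\mu_{j+1}=(\mu_j)_f$. Since $f$ is a function of $S$, we have, under the same conditioning,
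\[
\E\big[Qf-\psi(f)\big]=\E\,\Phi_j(Q_S)\ge\E\,\Phi_j(Q)-(k+1)\eta .
\]
Apply Lemma~\ref{lem:maxent}(c) and remove the conditioning. This gives
\[
\E\,\Phi_{j+1}(Q)\le\E\,\Phi_j(Q)+2(k+1)\eta .
\]
Since $\beta_k\le\gamma$, Lemma~\ref{lem:maxent}(b) yields
\[
\E\|Q-\mu_k\|_0\le\gamma+2k(k+1)\eta+\gamma/8\le5k^2\eta .
\]

Let $\hat Q$ be a member of the support of the prior that is closest to $\mu_k$ in $\|\cdot\|_0$. Then $\|Q-\hat Q\|\le2\|Q-\mu_k\|_0+\eta$. Output a member of the set $\mathcal N$ of Lemma~\ref{lem:net} that is within $4\eta$ of $\hat Q$. This estimator has expected error at most $15k^2\eta$, and it uses at most $t=\lfloor2dk^2\rfloor$ samples. It is measurable, since it depends on the samples only through finitely many summaries.

\emph{Removing the prior.} The number $t$ and the finite set $\mathcal N$ do not depend on the prior. Randomized estimators with $t$ samples and outputs in $\mathcal N$ form a convex, weak-$*$ compact subset of $L^\infty(\mu_0^t)^{\mathcal N}$. Every $Q\in\cQ$ is absolutely continuous with respect to $\mu_0$. The expected error is therefore affine and continuous in the estimator, and it is affine in the prior. For such a function on a product of convex sets, with the estimator's side compact, the minimum and supremum may be exchanged \citep{fan}.

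So a single estimator has expected error at most $15k^2\eta=135k^3\gamma$ on every $Q\in\cQ$. By Markov's inequality, its error is at most $540k^3\gamma$ with probability at least $3/4$. It uses $t\le54k^2n^\star$ samples.
\end{proof}

\section{Detailed Proofs of Section~\ref{sec:improper}}\label{app:improper}

\begin{proof}[Proof of Proposition~\ref{prop:occam}]
Let $C$ be the set of all outputs of the learner, so that $|C|\le(2|X|)^n$. Fix $D,D'\in\PP$ and $h,h'\in H$. The learner succeeds under $(D+D')/2\in\PP$. So there are $c,c'\in C$ that disagree with $h,h'$ respectively on mass at most $\varepsilon$ under this distribution. It follows that
\[
|(D-D')(h\Delta h')|\le|(D-D')(c\Delta c')|+4\varepsilon .
\]
By Hoeffding's inequality and a union bound, $O(\log(2|C|)/\varepsilon^2)$ samples estimate all the masses $D(c\Delta c')$ to within $\varepsilon$ with probability at least $3/4$. Output any $D'\in\PP$ that is within $\varepsilon$ of all these estimates. When the estimates are accurate, such a $D'$ exists and $TV_{H\Delta H}(D,D')\le6\varepsilon$.
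\end{proof}

All three of our lower bounds use the same observation. Suppose that $H$ contains the zero function, and that there are $D_i\in\PP$ and $h_i\in H$ with $D_ih_i=1$ and $D_jh_i<1/2$ for $j\ne i$. Then the $D_i$ are at pairwise distances greater than $1/2$. So a density estimator with accuracy $1/4$ identifies $i$ from samples of $D_i$ with probability at least $3/4$.

\begin{proof}[Proof of Proposition~\ref{prop:improper}]
Let $X=\F_q^q\times\F_q^q$. For each symmetric $q\times q$ matrix $A$ over $\F_q$, let $D_A$ be the law of $(u,Au)$ for uniform $u$, and let $h_A(u,v)=\mathbf 1[v=Au]$. Let $\PP$ be the convex hull of the $D_A$, and let $H$ consist of the $h_A$ and the zero function. We have $D_Ah_A=1$, and $D_{A'}h_A\le1/q$ for $A'\ne A$.

\emph{Learning.} Say that $(u,v)$ and $(u',v')$ \emph{match} if $u^\top v'=v^\top u'$. For independent draws from $D_A$ and $D_{A'}$, this says that $u^\top(A'-A)u'=0$. This always holds if $A=A'$, and otherwise it has probability at most $2/q$. The learner outputs zero if it sees no positive example. Otherwise it predicts $1$ exactly on the points that match its first positive example.

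The zero target is learned without error, so let the target be $h_A$. Generate each of the $n$ training points, and one test point, by first drawing a hidden matrix according to the mixture weights. Let $\lambda$ be the weight of $A$. The learner errs on the test point only if one of the following occurs.
\begin{enumerate}
\item A point whose hidden matrix is not $A$ is labeled $1$. This has probability at most $(n+1)/q$.
\item The test point matches a training point with a different hidden matrix. This has probability at most $2n/q$.
\item The test point has hidden matrix $A$ and no training point does. This has probability $\lambda(1-\lambda)^n\le1/(n+1)$.
\end{enumerate}
For $n=\lceil8/\varepsilon\rceil$ and $15/\sqrt q\le\varepsilon\le1$, the expected error is at most $28/(\varepsilon q)+\varepsilon/8\le\varepsilon/4$. Markov's inequality gives the first claim.

\emph{Estimation.} Draw $A$ uniformly and take $q-1$ samples $(u_i,Au_i)$. The posterior is uniform on the symmetric matrices consistent with them. Choose $w\ne0$ with $w^\top u_i=0$ for all $i$. The $q$ matrices $A+cww^\top$, for $c\in\F_q$, are all consistent. So no algorithm identifies $A$ with probability greater than $1/q$.
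\end{proof}

\section{Detailed Proofs of Section~\ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:nonconvex}]
Let $X=\F_q^2$ and $s=\lfloor\sqrt q\rfloor$. For each polynomial $p$ of degree at most $s$, let $D_p$ be uniform on the graph of $p$, and let $h_p$ be the indicator of that graph. Let $\PP=\{D_p\}$, and let $H$ consist of the $h_p$ and the two constant functions. We have $D_ph_p=1$, and $D_{p'}h_p\le s/q\le1/\sqrt q\le1/4$ for $p'\ne p$.

Under every marginal, every target is within $1/\sqrt q$ of a constant. The label of one example equals that constant with probability at least $3/4$. Hence $\nPAC(1/\sqrt q)\le1$.

If $p$ is uniformly random, then after $s$ samples the posterior is uniform on at least $q$ polynomials. Hence $\nDE(1/4)\ge s+1\ge\sqrt q$.
\end{proof}

We turn to Theorem~\ref{thm:domain}, beginning with the set of strings.

\begin{lemma}\label{lem:strings}
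For every $m\ge1$ there is a nonempty set $\cT$ of strings of length $m$, with $\log_2|\cT|\le2^{m^2}$, such that:
\begin{enumerate}
\item[(i)] for each $j$ there is an involution $\sigma_j$ of $\cT$ such that $t$ and $\sigma_j(t)$ always differ in position $j$ and nowhere else;
\item[(ii)] if $t,t'\in\cT$ first differ in position $j$, then the triple $(j,t_j,t'_j)$ determines their common prefix $t_{<j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$, take $\cT=\{0,1\}$. Given such a set $\cT$ of length $m$, we build one of length $m+1$. Choose a field $\F$ of characteristic two with $|\cT|\le|\F|\le2|\cT|$. Rename the symbols in each position injectively as elements of $\F$. In the space $E=(\F^2)^{\otimes m}$, define
\[
e_t=(1,t_1)\otimes\dots\otimes(1,t_m),
\qquad
E_{j,a}=(\F^2)^{\otimes(j-1)}\otimes\operatorname{span}\{(1,a)\}\otimes(\F^2)^{\otimes(m-j)}.
\]
Then $e_t\ne0$, and $e_t\in E_{j,t_j}$ for every $j$. For $a\ne a'$, the vectors $(1,a)$ and $(1,a')$ form a basis of $\F^2$, so $E_{j,a}\cap E_{j,a'}=\{0\}$.

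The new strings are
\[
[g,t]=\big(g,\ (t_1,\,g+E_{1,t_1}),\ \dots,\ (t_m,\,g+E_{m,t_m})\big),\qquad g\in E,\ t\in\cT .
\]
The involution $[g,t]\mapsto[g+e_t,t]$ changes exactly the first symbol. The involution $[g,t]\mapsto[g,\sigma_j(t)]$ changes exactly symbol $j+1$. This proves (i).

Property (ii) is trivial for the first position. Two strings that first differ in position $j+1\ge2$ have the form $[g,t]$ and $[g,t']$, where $t$ and $t'$ first differ in position $j$. Their symbols in position $j+1$ contain $t_j\ne t'_j$, which determine $t_{<j}$ by induction. They also contain the cosets $g+E_{j,t_j}$ and $g+E_{j,t'_j}$, whose only common point is $g$. Together, $g$ and $t_{<j}$ determine the common prefix.

Finally, let $L=\log_2|\cT|\ge1$. The binary logarithm of the size of the new set is at most $L+2^m(L+1)\le2^{m+2}L\le2^{(m+1)^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
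Take $\cT$ from Lemma~\ref{lem:strings}, with $m$ large. Let $X$ consist of the strings obtained from members of $\cT$ by replacing any set of symbols with an erasure mark. Then $2^m\le|X|\le2^m|\cT|$, so $\log\log|X|=O(m^2)$. Let $D_t$ be the distribution that erases each symbol of $t$ independently with probability $\rho$, and let $\PP$ be the convex hull of the $D_t$.

For each prefix $v$ of a member of $\cT$, including the empty one, let $h_v(x)=1$ if $x$ agrees with $v$ in all of its unerased positions among the first $|v|$. Let $H$ consist of the $h_v$ and the zero function. If $t$ extends $v$, then $D_th_v=1$. Otherwise $D_th_v\le\rho$.

\emph{Estimation.} Draw $t$ uniformly from $\cT$, and take $N=\lfloor\log(m/3)/\log(1/\rho)\rfloor$ samples. With probability $1-(1-\rho^N)^m\ge1-e^{-3}$, some position $j$ is erased in all of them. Condition on such a pattern of erasures, which is independent of $t$. The strings $t$ and $\sigma_j(t)$ then produce the same sample, so $t$ is identified with probability at most $1/2$. The overall success probability is at most $1/2+e^{-3}<3/4$. Hence $\nDE(1/4)>N$, which gives the stated lower bound.

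\emph{The learner.} Draw $\ell=\lceil80/\varepsilon\rceil$ examples and form a list of candidates, starting with the two constant functions. For each ordered pair of examples $x,x'$, find the first position $j$, if there is one, in which both are unerased and they differ. If $(j,x_j,x'_j)$ arises as in Lemma~\ref{lem:strings}(ii), let $w$ be the prefix it determines followed by $x_j$, and add $h_w$ to the list. The list lies in $H$ and has at most $\ell^2+2$ members. Output a member with least empirical error on $O(\log(\ell)/\varepsilon)$ fresh labeled examples.

If the list contains a hypothesis with error at most $\varepsilon/2$, then Chernoff and union bounds show that the output has error at most $\varepsilon$ with probability at least $7/8$. It remains to show that the list contains such a hypothesis with probability at least $7/8$. This is clear for the zero target, so let the target be $h_v$.

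Generate each example by first drawing a hidden string according to the mixture weights. Call a hidden string $t$ \emph{positive} if it extends $v$, and in that case put $j(t)=0$. Otherwise let $j(t)$ be the first position in which $t$ differs from $v$. Let $j^*$ be the largest value of $j(t)$ among the $\ell$ hidden strings. Define $g=0$ if none of these strings is positive. Otherwise define $g=h_w$, where $w$ consists of the first $j^*$ symbols of $v$.

Consider a test point with hidden string $t$. If none of its symbols were erased, then $g$ and $h_v$ could disagree on it in only two cases:
\begin{itemize}
\item $t$ is the only positive string among all $\ell+1$ hidden strings;
\item $j(t)>j^*$.
\end{itemize}
By exchangeability, each case has probability at most $1/(\ell+1)$. Erasures change the value of each of the two hypotheses with probability at most $\rho$. So the expected error of $g$ is at most $2/(\ell+1)+2\rho\le\varepsilon/20$. By Markov's inequality, its error exceeds $\varepsilon/2$ with probability at most $1/10$.

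If no hidden string is positive, or if $j^*=0$, then $g$ is constant and is on the list. Otherwise, take the first example with a positive hidden string and the first example with $j(t)=j^*$. Their hidden strings first differ in position $j^*$. Unless this position is erased in one of the two, this pair puts $g$ on the list. Erasures are independent of the hidden strings, so the exception has probability at most $2\rho\le1/40$. Since $1/10+1/40=1/8$, the bound on $\nPAC$ follows.

\emph{A countable example.} For each integer $i\ge160$, take the class above with $\rho=1/i$ and with $m$ so large that $\nDE(1/4)>i$. Place these classes on disjoint finite blocks, and extend every hypothesis by zero outside its block. Let $H$ be the union of the hypothesis classes, and let $\PP$ be the convex hull of the union of the families. Then $\nDE(1/4)=\infty$.

To learn to accuracy $\varepsilon\le1/2$, first draw $O(1/\varepsilon)$ examples, and output zero if none is positive. The probability that this happens while zero has error greater than $\varepsilon$ is an arbitrarily small constant. A positive example reveals the block $i$ of the target. If this block has mass at most $\varepsilon$, then every hypothesis of the block is accurate. Otherwise rejection sampling, with overhead $O(1/\varepsilon)$, gives examples from the conditional distribution on the block, and this distribution belongs to the block's family. If too few examples land in the block, output any of its hypotheses.

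For $i\ge80/\varepsilon$, run the learner above on these examples, repeating it a constant number of times and validating to raise its confidence. For each of the finitely many other blocks, use empirical risk minimization over its finite class. The number of samples is bounded in terms of $\varepsilon$ alone. The error is at most $2\varepsilon$ with probability at least $3/4$. Since $\varepsilon$ was arbitrary, $\nPAC$ is finite at every accuracy.
\end{proof}

\end{document}
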